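# Some spaces cannot be split in two, but every space comes close

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can every data set be divided into two groups so that no point is farther, on average, from its own group than from the other? Daniely, Linial and Saks asked for the largest $\gamma(n)$ such that every $n$-point metric space has a bipartition in which each point is $\gamma(n)$ times closer, on average, to its own side. We show that $\gamma(n)=1-\Theta(1/\sqrt n)$. The main step is to construct spaces in which every bipartition, balanced or not, fails by $\Omega(1/\sqrt n)$.

The construction also shows that no efficient algorithm beats this worst-case rate, even on spaces that have a good bipartition, unless $NP\subseteq BPP$. For Euclidean data the optimal factor is still below $1$, but the loss is $1/n$ up to logarithmic factors.

## 1 Introduction

A modest thing to ask of a *clustering* is that each object be closer, on average, to its own cluster than to any other. Daniely, Linial and Saks [8] based a theory of clustering on this requirement. They proved that if it holds with a constant multiplicative margin and all clusters are large, then the clustering can be found efficiently. Their last open question asks what margin is available when nothing is assumed about the data.

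Simple examples suggest a factor just above $1$. The uniform metric has a bipartition with factor $1+\Theta(1/n)$, because every point is at distance zero from itself. Nor can a small bad example be enlarged by duplicating its points, since sending one copy of each point to each side satisfies everybody. We show that the answer is nevertheless below $1$, and we determine the order of the loss.

### 1.1 Bipartitions of Metric Spaces

Let $(X,d)$ be a metric space with $n\ge3$ points. For $x\in X$ and nonempty $A\subseteq X$ put
$$\Delta(x,A)=\frac1{|A|}\sum_{y\in A}d(x,y).$$
A partition of $X$ into nonempty sets $C_1,\dots,C_k$ is a **$\gamma$-clustering** if $\gamma\,\Delta(x,C_i)\le\Delta(x,C_j)$ whenever $x\in C_i$ and $j\ne i$. This is the notion of [8], except that we allow $\gamma\le1$ and do not restrict the sizes of the parts.

Let $\gamma(X)$ be the largest $\gamma$ for which $X$ has a $\gamma$-clustering into two parts. Question 4 of [8] asks for $\gamma(n)=\inf_{|X|=n}\gamma(X)$. Below, $c$ denotes a positive absolute constant, which we make no attempt to optimize.

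**Theorem 1.1.** *For every sufficiently large $n$ there is an $n$-point metric space with $\gamma(X)<1-c/\sqrt n$. Conversely, every $n$-point metric space has a $(1-O(1/\sqrt n))$-clustering into two parts, which can be found in randomized polynomial time. Thus*
$$\gamma(n)=1-\Theta(1/\sqrt n).$$

**Theorem 1.2.** *For every fixed $\beta>0$ it is NP-hard, under randomized reductions, to distinguish $n$-point metric spaces with $\gamma(X)\ge1+n^{-\beta}$ from those with $\gamma(X)<1-c/\sqrt n$.*

Both ends of this gap are essentially optimal (Note 2.5).

**Theorem 1.3.** *Let $\gamma_E(n)$ be the infimum of $\gamma(X)$ over $n$-point subsets of Euclidean spaces. For every sufficiently large $n$,*
$$1-O\left(\frac{\log^{5/2}n}{n}\right)\le\gamma_E(n)\le1-\frac cn .$$

### 1.2 An overview

The space of Section 2 consists of a nearly uniform *core* and 41 *outliers* at distance $\Theta(\sqrt n)$ from it. The *weight* of an outlier is its distance from the core, and the *load* of a set is its total weight divided by its size. Three mechanisms rule out all bipartitions.

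1. No set of outliers can form a side by itself.
2. Some core points react only to load, and leave a side that is noticeably more loaded. The outliers are drawn to these points. This pursuit forces the two loads to be nearly equal.
3. Most of the core consists of pairs of twins, and an anti-concentration estimate separates almost every pair. This forces the two sizes to be nearly equal.

Equal loads and equal sizes give equal weights, but the weights are chosen so that they cannot be divided evenly.

The scale $\sqrt n$ arises as follows. Outliers at distance $L$ change the average distances of core points by a relative amount $L/n$. The core changes those of the outliers by a relative amount $1/L$. Pursuit requires both amounts to exceed the permitted loss.

Section 3 proves the matching guarantee by discrepancy methods. Section 4 treats Euclidean spaces, and Section 5 discusses earlier work and open questions. Throughout, $n$ is large in terms of all constants.

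## 2 Spaces with No Good Bipartition – $\gamma(n)$ is below one

We begin with the outliers. A **rooted space** is a finite metric space $T\cup\{o\}$ with a root $o\notin T$, which stands for the core. The **weight** of $x\in T$ is $w(x)=d(x,o)$, and $w(A)=\sum_{x\in A}w(x)$.

Given a nonempty $A\subseteq T$, the **slack** of $x\in T$ is $w(x)-\Delta(x,A)$ if $x\in A$, and $\Delta(x,A)-w(x)$ if $x\notin A$. We call $T$ **$\mu$-restless** if for every nonempty $A\subseteq T$ some point has slack at most $-\mu$.

**Lemma 2.1.** *Let $\varphi$ be a CNF formula in which each clause has at most three literals, on distinct variables. One can construct in polynomial time a rooted space $T_\varphi$, with integer weights in $[3,9]$, such that for $t=|T_\varphi|$:*

1. *If $\varphi$ is unsatisfiable, then $T_\varphi$ is $\frac1{2t}$-restless.*
2. *If $\varphi$ is satisfiable, then for some nonempty $A\subseteq T_\varphi$ all slacks are at least $\frac1{2t}$.*

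**Proof.** The space consists of a set $P$ of 6 points, a set $Q$ of 19 points, a point $h$, the set $V$ of variables, and a set $Z_i$ of 15 points for each clause $i$. Let $Z=\bigcup_iZ_i$. Distances between distinct points are as follows.

| | $o$ | $P$ | $Q$ | $Z$ | $V$ |
|---|---|---|---|---|---|
| $P$ | 9 | 3 | | | |
| $Q$ | 5 | 4 | 3 | | |
| $Z_i$ | 3 | 6 | $2+(\nu_i+\frac12)/19$ | 3 | |
| $V$ | 3 | 6 | $2+2/19$ | $*$ | 3 |
| $h$ | 9 | 8 | 10 | 8 | 9 |

Here $\nu_i$ is the number of negated literals in clause $i$. The distance $*$ between $v\in V$ and $z\in Z_i$ is 4 if $v$ occurs positively in clause $i$, is 2 if it occurs negated, and is 3 otherwise.

This is a metric. Distances inside $Q\cup Z\cup V$ lie in $[2,4]$. The distances from any other point to this set are at least 3 and differ by at most 2. A triangle with two vertices in $P$ has sides $(3,s,s)$ with $s\ge3$. The remaining triangles have sides $(9,5,4)$, $(9,3,6)$, $(9,5,10)$, $(9,3,8)$, $(9,3,9)$, $(8,4,10)$, $(8,6,8)$, $(8,6,9)$ or $(9,9,8)$.

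Fix a nonempty $A\subseteq T_\varphi$ and let
$$F(x)=\sum_{y\in A}\big(w(x)-d(x,y)\big).$$
The slack of $x$ is $F(x)/|A|$ if $x\in A$, and $-F(x)/|A|$ otherwise.

Every $p\in P$ has $F(p)\ge1$, since each term is at least 1. If $P\subseteq A$, every $q\in Q$ has $F(q)\ge6-5=1$, since only $h$ can give a negative term. Declare the variables in $A$ true and the others false, and let $\tau_i$ be the number of true literals in clause $i$. If $P\cup Q\subseteq A$, the table gives
$$F(z)=\tfrac12-\tau_i+3\cdot\mathbf 1_{z\in A}-5\cdot\mathbf 1_{h\in A}\qquad(z\in Z_i),$$
$$F(h)=-13+|A\cap Z|+9\cdot\mathbf 1_{h\in A}.$$

For part 1, suppose that all slacks exceed $-\frac1{2t}$. Then $F(x)\ge\frac12$ implies $x\in A$, and $F(x)\le-\frac12$ implies $x\notin A$. Hence $P\subseteq A$, and then $Q\subseteq A$.

- If $h\in A$, any $z\in A\cap Z$ would have $F(z)\le-\frac32$. So $A\cap Z=\emptyset$ and $F(h)=-4$, a contradiction.
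- If $h\notin A$, take a clause with $\tau_i=0$. Then $F\ge\frac12$ on $Z_i$, so $Z_i\subseteq A$ and $F(h)\ge2$, a contradiction.

For part 2, let $A$ consist of $P$, $Q$ and the true variables of a satisfying assignment. Then $F\ge1$ on $P\cup Q$, $F\le-\frac12$ on $Z\cup\{h\}$, and $F(v)=-1+3\cdot\mathbf 1_{v\in A}$ for $v\in V$. $\square$

Let $T_0$ be the space obtained from the formula with no variables and one empty clause. It has 41 points and is $\frac1{82}$-restless. Its total weight is $54+95+9+45=203$, an odd number.

We turn to the core. Fix
$$\epsilon=10^{-4},\qquad\eta=\epsilon/100,\qquad N=\lfloor\epsilon n\rfloor,\qquad m=\lfloor(\tfrac12-\epsilon)n\rfloor .$$

**Lemma 2.2.** *There is a constant $\kappa\in(0,1)$ such that, with probability $1-o(1)$, a uniformly random $M\in\{\pm1\}^{m\times N}$ has the following property. For all positive integers $a,b$ with $a+b=n$ and every $\xi\in\{\frac1a,-\frac1b\}^N$, all but at most $\epsilon n$ indices $j$ satisfy $|(M\xi)_j|\ge\kappa/\sqrt n$.*

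The proof, a union bound over the Littlewood–Offord inequality, is in the appendix. Fix such an $M$.

Call a rooted space $T$ of total weight $W$ **admissible** if

- $\sqrt n\le W\le2\sqrt n$, and $w(x)\ge\log n$ for every $x\in T$;
- $|w(A)-W/2|\ge W/1000$ for every $A\subseteq T$.

For admissible $T$ we define an $n$-point space $X(T)=T\cup K$. The core $K$ consists of points $u_1,\dots,u_N$, twins $y_j^+,y_j^-$ for $1\le j\le m$, and a set $S$ of all the remaining points. Since $|T|\le2\sqrt n$, we have $|S|\ge\epsilon n/2$. Distances inside $T$ are unchanged. The others are:

- $d(y_j^\pm,u_i)=2\pm\eta M_{ji}$, and all other distances between distinct core points are 2;
- for $x\in T$, $d(x,v)=w(x)$ if $v\in S$, and $d(x,v)=w(x)+1$ if $v\in K\setminus S$.

The triangle inequality is clear inside $K$. For $x\in T$ and distinct $v,v'\in K$ we have $|d(x,v)-d(x,v')|\le1\le d(v,v')\le2w(x)$. For two outliers and a core point, it follows from the triangle inequality at the root.

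**Proposition 2.3.** *If $T$ is admissible and $3$-restless, then $\gamma(X(T))<1-c/\sqrt n$, where $c=\eta\kappa/10$.*

**Proof.** Write $\lambda(C)=w(C\cap T)/|C|$ for the load of a nonempty set $C$. We first record two estimates that hold for every admissible $T$.

For $x,x'\in T$ we have $|d(x,x')-w(x)-1|\le w(x')+1\le2w(x')$. Therefore
$$\left|\Delta(x,C)-\Big(w(x)+1-\frac{|C\cap S|}{|C|}\Big)\right|\le2\lambda(C)\qquad(x\in T).\tag{1}$$

For $v\in K$ let $g(v,C)=\frac1{|C|}\sum_{v'\in (C\cap K)\setminus\{v\}}(d(v,v')-2)$. Then $|g|\le\eta$, and $g(v,C)=0$ if $v\in S$. We have
$$\Delta(v,C)=2+\lambda(C)+g(v,C)-e(v,C)\qquad(v\in K),\tag{2}$$
where $0\le e(v,C)\le(2+2|C\cap T|)/|C|$. In particular, $e(v,C)\le4\lambda(C)/\log n$ whenever $C$ meets $T$.

Let $\delta=c/\sqrt n$ and suppose that $(A,B)$ is a $(1-\delta)$-clustering. Since $W/n$ is a weighted average of the two loads, we may assume
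$$\lambda(B)\le W/n\le\lambda(A).$$
Thus $A$ meets $T$, and $\lambda(B)\le2/\sqrt n$.

Define the *envy* of a point as its average distance to its own side minus its average distance to the other. The envy is at most $\delta$ times the first of these averages. All distances are at most $3\sqrt n$, so **outliers have envy at most $3c$**. A core point $v$ has $\Delta(v,B)\le2.5$ by (2), and if $v\in A$ then $\Delta(v,A)\le2.5/(1-\delta)\le3$. So **core points have envy at most $3\delta$**.

*Step 1: $A$ meets the core.* Otherwise $A\subseteq T$, and some $x\in T$ has slack at most $-3$. By (1), $|\Delta(x,B)-w(x)|\le2$. Hence $x$ has envy at least $1>3c$.

*Step 2: $A$ meets $S$.* By (2), every $v\in A\cap K$ satisfies
$$\Big(1-\frac4{\log n}\Big)\lambda(A)\le\lambda(B)+g(v,B)-g(v,A)+3\delta.\tag{3}$$
Such a $v$ exists by Step 1, so $\lambda(A)\le3\eta$. If $S\subseteq B$, then by (1) any $x\in A\cap T$ has envy at least
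$$\frac{|S|}{|B|}-2\lambda(A)-2\lambda(B)\ge\frac\epsilon2-12\eta>3c,$$
which is impossible.

*Step 3: the loads are nearly equal.* Apply (3) to some $v\in A\cap S$, for which the $g$ terms vanish. This gives $\lambda(A)=O(1/\sqrt n)$, and then $\lambda(A)-\lambda(B)\le4\delta$. Since $W/n\ge1/\sqrt n>4\delta$, we get $\lambda(B)>0$, so $B$ meets $T$ as well. Moreover,
$$\left|\frac{w(A\cap T)}W-\frac{|A|}n\right|=\frac{|A|}W\left|\lambda(A)-\frac Wn\right|\le\sqrt n\cdot4\delta=4c.\tag{4}$$

*Step 4: the sizes are nearly equal.* Let $\xi_i=1/|A|$ if $u_i\in A$, and $\xi_i=-1/|B|$ otherwise. By Step 3, both $e(v,A)$ and $e(v,B)$ are $o(\delta)$. So (2) gives
$$\left|\Delta(y_j^\pm,A)-\Delta(y_j^\pm,B)\mp\eta(M\xi)_j\right|\le5\delta .$$
By Lemma 2.2, at least $m-\epsilon n$ indices $j$ have $\eta|(M\xi)_j|\ge10\delta$. For each such $j$, one twin would have envy at least $5\delta$ in $A$, and the other would have envy at least $5\delta$ in $B$. These twins therefore lie on opposite sides. Consequently $|A|,|B|\ge m-\epsilon n\ge(\frac12-3\epsilon)n$.

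Together with (4), this yields $|w(A\cap T)/W-\frac12|\le3\epsilon+4c<\frac1{1000}$, contrary to admissibility. $\square$

Let $L=\lceil\sqrt n/203\rceil$, and let $L\cdot T_0$ be $T_0$ with all distances multiplied by $L$. Its total weight is $W=203L$. Every subset has weight divisible by $L$, which therefore differs from $W/2$ by at least $L/2=W/406$. So $L\cdot T_0$ is admissible, and it is $\frac L{82}$-restless. Proposition 2.3 now proves the first part of Theorem 1.1.

The same loss occurs with any prescribed number of parts.

**Corollary 2.4.** *If $k\ge2$ and $n-k$ exceeds an absolute constant, then some $n$-point metric space has no $(1-c/\sqrt{n-k+2})$-clustering into $k$ parts.*

**Proof.** Suppose $Y$ has no $\gamma$-clustering into $j\ge2$ parts, where $\gamma\ge\frac12$. Add a point $z$ at distance $R>2(|Y|+1)\operatorname{diam}Y$ from every point of $Y$. If $x\in Y$ shares a part with $z$, its average distance to that part exceeds $2\operatorname{diam}Y$, while its average distance to any other part is at most $\operatorname{diam}Y$. So $z$ is a singleton in every $\gamma$-clustering into $j+1$ parts, and hence there is no such clustering. Apply this $k-2$ times to the space above on $n-k+2$ points. $\square$

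### Algorithmic Aspects

To prove Theorem 1.2, we attach a smaller copy of $T_\varphi$ to $L\cdot T_0$ at the root. If $\varphi$ is unsatisfiable, the result is still restless and Proposition 2.3 applies. If $\varphi$ is satisfiable, the set given by Lemma 2.1 splits off from the whole space with a positive margin. The details are in the appendix.

**Note 2.5.** By Theorem 1.1, the lower end of the gap in Theorem 1.2 is optimal up to the value of $c$.

For the upper end, let $(A,B)$ be a $(1+\zeta)$-clustering with $0<\zeta\le1$, and let $C$ be the side that does not contain $x$. By [8, Lemma 2.2], all distances from $x$ are at most $3\Delta(x,C)/\zeta$. The two averages at $x$ differ by at least $\zeta\Delta(x,C)/2$. As in [8], Hoeffding's inequality shows that $O(\zeta^{-4}\log n)$ samples from each side classify all points correctly. Exhaustive search thus finds $(A,B)$ in time $n^{O(\zeta^{-4}\log n)}$. So $n^{-\beta}$ cannot be replaced by $n^{-o(1)}$ unless NP has randomized algorithms running in time $2^{n^{o(1)}}$.

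## 3 Splitting an Arbitrary Space

We show that either one point can be cut off, or there is a bipartition whose sides look almost alike from every point.

Let $\rho(x)=\Delta(x,X)$, and scale $d$ so that $\rho$ has mean 1. Averaging the triangle inequality gives
$$\rho(x)\ge\tfrac12,\qquad|\rho(x)-\rho(y)|\le d(x,y)\le\rho(x)+\rho(y).$$
With $f=\rho-1$ we can therefore write
$$d(x,y)=1+f(y)+\rho(x)G_y(x),\qquad G_y\in[-1,1]^X.\tag{5}$$

Let $E(s)$ be the least number such that any family of at most $s$ disjoint pairs $(y_l,y'_l)$ admits signs with $\|\sum_l\pm(G_{y_l}-G_{y'_l})\|_\infty\le E(s)$. The next lemma uses the digit-by-digit rounding of Lovász, Spencer and Vesztergombi [11].

**Lemma 3.1.** *Let $J\subseteq X$, let $|f|\le\omega$ on $J$, and let $\theta\in[0,1]$. There is $I\subseteq J$ such that $\chi=\mathbf 1_I-\theta$ satisfies*
$$\Big|\sum_{y\in J}\chi(y)\Big|\le2,\qquad\Big|\sum_{y\in J}\chi(y)f(y)\Big|\le4\omega,\qquad\Big\|\sum_{y\in J}\chi(y)G_y\Big\|_\infty\le E(|J|)+2.$$

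**Proof.** Given $J'\subseteq J$, sort it by $f$ and pair consecutive points, leaving at most one over. Give the two points of each pair opposite signs, oriented as in the definition of $E$. The signed sums of $1$, $f(y)$ and $G_y$ over $J'$ are then bounded by $1$, $3\omega$ and $E(|J|)+1$.

Start with the constant vector $\theta$ on $J$, and round $\theta$ to a multiple of $2^{-k}$, where $2^k\ge n$. This changes the three sums by at most $1$, $\omega$ and $1$. For $i=k,\dots,1$, let $J'$ consist of the coordinates that are odd multiples of $2^{-i}$, and add to them $2^{-i}$ times the signs above. We end with a $0/1$ vector, and the bounds follow from $\sum_i2^{-i}<1$. $\square$

**Proposition 3.2.** *We have $\gamma(X)\ge1-O(D/n)$, where $D=\log n+\sum_{i\ge0}E(n/2^i)$.*

**Proof.** Order the points so that $\rho(x_1)\ge\dots\ge\rho(x_n)$. If $\rho(x_1)\ge3\rho(x_2)$, every $y\ne x_1$ has $d(y,x_1)\ge2\rho(y)$ and hence $\Delta(y,X\setminus\{x_1\})\le\rho(y)$. Cutting off $x_1$ is then a $2$-clustering. So assume $\rho(x_1)<3\rho(x_2)$.

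We first place an initial segment $x_1,\dots,x_r$ and choose a proportion $\theta$. If $f(x_1)\le8$, let $r=0$ and $\theta=\frac12$. Otherwise $f(x_2)>(f(x_1)-2)/3>f(x_1)/4>2$, and we let $r\ge2$ be the number of points with $f>2$. These are placed in stages. After $x_1,\dots,x_{j_i}$ have been placed, let $\theta_i$ be the fraction of $\sum_{l\le j_i}f(x_l)$ that lies in $A$.

Let $j_0=\min(r,100)$, and put $x_1,\dots,x_{j_0}$ alternately in $A$ and $B$. The share of $A$ exceeds that of $B$ by an amount between $0$ and $f(x_1)\le4f(x_2)$. Thus $\theta_0\in[\frac12,\frac56]$.

While $j_i<r$, let $j_{i+1}=\min(r,2j_i)$. Apply Lemma 3.1 to $\{x_l:j_i<l\le j_{i+1}\}$ with proportion $\theta_i$ and $\omega=f(x_{j_i})$, and add $I$ to $A$. Since $\sum_{l\le j_{i+1}}f(x_l)\ge j_i\omega$, we get $|\theta_{i+1}-\theta_i|\le4/j_i$. So all the proportions lie in $[0.42,0.92]$, and the last one, which we call $\theta$, satisfies $|\theta-\theta_i|\le8/j_i$.

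Finally, place $x_{r+1},\dots,x_n$ by Lemma 3.1 with proportion $\theta$ and $\omega=8$.

Let $\chi=\mathbf 1_A-\theta$. The sum of $\chi f$ over the first $r$ points is zero, so $\sum_X\chi f=O(1)$. Stage $i$ places at most $j_i$ points, so replacing $\theta_i$ by $\theta$ changes its other two sums by at most 8. Adding up the stages gives $\sum_X\chi=O(\log n)$ and $\|\sum_y\chi(y)G_y\|_\infty=O(D)$. By (5) and $\rho\ge\frac12$,
$$|A|=\theta n+O(D),\qquad\sum_{y\in A}d(x,y)=(\theta n+O(D))\,\rho(x).$$
The same holds for $B=X\setminus A$ with $1-\theta$. We may assume that $D/n$ is small. Then both $\Delta(x,A)$ and $\Delta(x,B)$ equal $(1+O(D/n))\rho(x)$. $\square$

### Algorithmic Aspects

Spencer's theorem [15] states that any $s\le n$ vectors in $[-1,1]^n$ have a signed sum of $\ell_\infty$ norm $O(\sqrt{s\log(2n/s)})$. Following Bansal [4], Lovett and Meka [12] showed how to find such signs in randomized polynomial time. Summing over $s=n/2^i$ gives $D=O(\sqrt n)$, and every other step above is efficient. This completes the proof of Theorem 1.1.

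**Note 3.3.** Theorem 1.1 remains true if $x$ is omitted when averaging over its own part, with singletons always counted as satisfied. The omission only increases that average, so our examples still apply. It changes the averages in the balanced partition above by a factor $1+O(1/n)$. When $x_1$ is cut off, the average at $y\ne x_1$ is still at most $(n\rho(y)-2\rho(y))/(n-2)=\rho(y)$.

## 4 Euclidean Spaces

In Euclidean space the discrepancy is much smaller. We use a consequence of Banaszczyk's theorem [3], in the form used by Larsen [10]. If $a_1,\dots,a_n$ and $b_1,\dots,b_s$ lie in the unit ball of a Hilbert space, then there are signs with $\max_i|\langle a_i,\sum_l\pm b_l\rangle|=O(\sqrt{\log n})$.

**Lemma 4.1.** *If $X$ is Euclidean, then $E(n)=O(\log^{3/2}n)$.*

**Proof.** The Gaussian kernel is positive definite [14]. So for $s>0$ there are unit vectors $\psi_s(x)$, continuous in $s$, with $\langle\psi_s(x),\psi_s(y)\rangle=e^{-d(x,y)^2/s^2}$. Since $\int_0^\infty(1-e^{-r^2/s^2})\,ds=\sqrt\pi\,r$,
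$$G_y(x)=\frac1{\sqrt\pi}\int_0^\infty\langle u_s(x),\psi_s(y)\rangle\,ds,\qquad u_s(x)=\frac1{n\rho(x)}\sum_{x'\in X}\big(\psi_s(x')-\psi_s(x)\big).$$
From $\|\psi_s(x')-\psi_s(x)\|\le\sqrt2\min(1,d(x,x')/s)$ and $\rho\ge\frac12$ we get $\|u_s(x)\|=O(1/(1+s))$.

All distances are at most $\sum_x\rho(x)=n$. So the integrand is at most $2n^2/s^2$ in absolute value, and the range $s>n^3$ contributes $O(1/n)$. The rest of the integral is the inner product in $L^2[0,n^3]$ of $\sqrt{1+s}\,u_s(x)$ and $\psi_s(y)/\sqrt{1+s}$. Both have norm $O(\sqrt{\log n})$. Now apply the quoted bound to the differences of paired vectors. $\square$

Thus $D=O(\log^{5/2}n)$, and Proposition 3.2 gives the left inequality of Theorem 1.3. For the right inequality we need Euclidean outliers. We temporarily allow points to coincide.

**Lemma 4.2.** *Some Euclidean rooted space with positive weights is $\mu$-restless for some $\mu>0$.*

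**Proof.** Take $o=(0,0)$, $p=(13,5)$, $q=(9,-3)$ and $h=(6,15)$ in a plane. Let $Z$ consist of points $(5,0)+5e_i$, where the $e_i$ are orthonormal and orthogonal to the plane. The *squared* distances are:

| | $o$ | $p$ | $q$ | $Z$ |
|---|---|---|---|---|
| $p$ | 194 | | | |
| $q$ | 90 | 80 | | |
| $Z$ | 50 | 114 | 50 | 50 |
| $h$ | 261 | 149 | 333 | 251 |

Define $F$ as in Lemma 2.1. Let $P$ consist of 20 copies of $p$, so that $|P|(\sqrt{90}-\sqrt{80})>\sqrt{333}-\sqrt{90}$. Let $Q$ consist of copies of $q$, moved toward $(5,0)$ by $O(1/|Q|)$ so that $P\cup Q$ contributes exactly $\frac12$ to $F(z)$ for every $z\in Z$. For large $|Q|$ the move preserves the strict inequalities used here, and $P\cup Q$ contributes some amount $-R<-w(h)$ to $F(h)$. Lastly, take $|Z|$ so large that $|Z|(\sqrt{261}-\sqrt{251})>R$.

Suppose that all slacks are nonnegative for some nonempty $A$. As before, $F>0$ on $P$, so $P\subseteq A$. Then $F>0$ on $Q$, so $Q\subseteq A$.

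- If $h\in A$, any $z\in A\cap Z$ would have $F(z)=\frac12+2\sqrt{50}-\sqrt{251}<0$. So $A\cap Z=\emptyset$ and $F(h)=w(h)-R<0$, a contradiction.
- If $h\notin A$, then $F\ge\frac12$ on $Z$. So $Z\subseteq A$ and $F(h)>0$, a contradiction.

There are finitely many sets $A$, so a uniform $\mu>0$ exists. $\square$

To finish the proof of Theorem 1.3, multiply each point of this space by an independent uniform factor in $[1,1+\zeta]$. For a small constant $\zeta>0$, the resulting space $T$ is $\frac\mu2$-restless, and its points are almost surely distinct. Let $W=w(T)$.

For $\emptyset\ne T'\subsetneq T$, the ratio $w(T')/W$ has bounded density, because its derivative in the factor of any one point of $T'$ is bounded below. So it lies within $2c/n$ of a multiple of $1/n$ with probability $O(c)$. For a small constant $c$ we can therefore fix $T$ so that this happens for no such $T'$.

Add $n-|T|$ core points at $o$. Then $\Delta(v,C)=\lambda(C)$ for core points $v$, and $|\Delta(x,C)-w(x)|\le\lambda(C)$ for $x\in T$. Suppose that $(A,B)$ is a $(1-c/n)$-clustering, with $\lambda(B)\le W/n\le\lambda(A)$.

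If $A\subseteq T$, some outlier has envy at least $\frac\mu2-O(1/n)$, which is impossible since distances are bounded. So $A$ contains a core point, and $(1-c/n)\lambda(A)\le\lambda(B)$. Hence both sides meet $T$, and
$$\left|\frac{w(A\cap T)}W-\frac{|A|}n\right|=\frac{|A|}W\Big(\lambda(A)-\frac Wn\Big)\le\frac{2c}n .$$
This contradicts the choice of $T$. Each of the finitely many bipartitions thus violates some inequality strictly, and still does when the core points are moved slightly apart. $\square$

## 5 Conclusion

### 5.1 Relation to other work

**Individual preference stability.** The closest work after [8] is that of Ahmadi et al. [2]. They call a partition $t$-approximately IP-stable if it is a $\frac1t$-clustering under the convention of Note 3.3. They give a four-point space with no exactly stable bipartition, and prove that deciding exact stability is NP-hard. Their four-point space has $\gamma(X)>1$ under the definition of [8]. Bazgan, Chlebíková and Dallard [5] give an infinite family of graphs with no exact solution to an analogous problem.

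On the positive side, Aamand et al. [1] prove that an $O(1)$-approximately IP-stable clustering exists for every number of parts. Mosenzon and Vakilian [13] approximate the best factor of a given instance within a constant. To our knowledge, it was not previously known whether $\gamma(n)<1$ for large $n$. By Note 3.3, the optimal IP-stability factor for two parts is $1+\Theta(1/\sqrt n)$, and Corollary 2.4 extends the lower bound to every fixed number of parts.

**Games and discrepancy.** A player who pursues another who flees is a standard obstruction to Nash stability in hedonic games; see [6]. It needs asymmetric preferences, which we obtain from a symmetric distance by placing points at different scales. Random sign matrices are standard tight examples for Spencer's theorem. Theorem 1.2 is similar in spirit to the result of Charikar, Newman and Nikolov [7] that discrepancy zero is hard to distinguish from discrepancy $\Omega(\sqrt n)$, although our reduction is different.

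### 5.2 Future Work and Open Questions

1. What is the order of the loss for subsets of $\ell_1$, or for shortest-path metrics of unweighted graphs?
2. Can the logarithmic factor in Theorem 1.3 be removed?
3. Is there an explicit matrix with the property in Lemma 2.2? It would make the reduction in Theorem 1.2 deterministic.

## A Deferred proofs

**Proof** (of Lemma 2.2). Fix $\xi$. All its coordinates have absolute value at least $1/n$. By Erdős's form of the Littlewood–Offord inequality [9], a random signed sum of these coordinates lies in a given open interval of length $2/n$ with probability at most $\binom N{\lfloor N/2\rfloor}2^{-N}\le N^{-1/2}$.

The interval $(-\kappa/\sqrt n,\kappa/\sqrt n)$ is covered by at most $2\kappa\sqrt n$ such intervals. So each row fails with probability at most $q=3\kappa/\sqrt\epsilon$, independently of the others. The probability that more than $\epsilon n$ rows fail is at most $2^mq^{\epsilon n}$.

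There are at most $n2^N$ vectors $\xi$, and $m+N\le n$. Choosing $\kappa$ so that $q^\epsilon=\frac14$ bounds the total failure probability by $n2^{-n}$. $\square$

**Proof** (of Theorem 1.2). We reduce from 3-SAT. Given $\varphi$, let $t=|T_\varphi|$, which we may assume is large. Fix an integer $r\ge\max(5,3/\beta)$ and put
$$n=t^r,\qquad L=\lceil\sqrt n/203\rceil,\qquad L'=\frac L{36t}.$$
Then $L'/t\to\infty$ and $L'\ge\log n$. Form $T$ from $T'=L\cdot T_0$ and $T''=L'\cdot T_\varphi$ by identifying their roots and setting $d(x,y)=w(x)+w(y)$ for $x\in T'$, $y\in T''$.

We have $w(T'')\le9tL'=L/4$. So every subset of $T$ has weight in $[jL,(j+\frac14)L]$ for some integer $j$, whereas $W/2\in[101.5L,\,101.625L]$. The difference is at least $L/4\ge W/1000$, and $T$ is admissible. The reduction outputs $X(T)$, built with a random matrix $M$.

*Suppose that $\varphi$ is unsatisfiable.* We check that $T$ is $3$-restless. If $A$ lies inside $T'$ or inside $T''$, Lemma 2.1 gives a point of slack at most $-L/82$ or $-L'/(2t)$, respectively. If $A$ meets both, any $x\in A\cap T''$ has
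$$\sum_{y\in A}\big(d(x,y)-w(x)\big)\ge w(A\cap T')-w(T'')\ge2L,$$
so its slack is at most $-2L/(t+41)$. All three bounds are below $-3$. By Lemma 2.2 and Proposition 2.3, $\gamma(X(T))<1-c/\sqrt n$ with probability $1-o(1)$.

*Suppose that $\varphi$ is satisfiable.* Let $A\subseteq T''$ be the set given by Lemma 2.1, and let $B$ be its complement in $X(T)$. Then $\lambda(B)=o(1)$. A core point $v$ has $\Delta(v,A)\ge3L'$, while $\Delta(v,B)\le3$ by (2).

Points of $T''$ have slack at least $L'/(2t)$, and points of $T'$ have slack at least $3L'$. By (1), $|\Delta(x,B)-w(x)|\le2$ for $x\in T$. So every outlier is closer to its own side by at least $L'/(2t)-2=\Omega(L/t^2)$. All distances are $O(L)$. Hence, for every choice of $M$,
$$\gamma(X(T))\ge1+\Omega(t^{-2})\ge1+n^{-\beta}.\qquad\square$$
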